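# Working Paper: A Short Proof of the Bernstein–von Mises Theorem for Finite Dirichlet Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis (2022) showed that under a Finite Dirichlet Process prior, the posterior distribution of the least squares coefficients is asymptotically Gaussian, centered at the ordinary least squares (OLS) estimate, with the heteroskedasticity-robust or cluster-robust covariance. We give a simpler proof. The two sides of the posterior normal equations have an explicit joint characteristic function, and the theorem follows by taking its limit. No decomposition of the posterior, variance bound, or appeal to a central limit theorem is needed.

The proof covers fixed data sequences under conditions weaker than Lewis's. In particular, it covers almost every independent and identically distributed (iid) sequence with finite fourth mixed moments and non-collinear regressors. The prior needs a fixed concentration parameter, a base measure with a logarithmic moment, and at least as many atoms as there are distinct observations. If the base measure also has finite fourth mixed moments, we show that the posterior mean and covariance converge as well.

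---

Applied economists routinely report OLS coefficients with standard errors that are robust to heteroskedasticity (White, 1980) or to correlation within clusters (Liang and Zeger, 1986). Lewis (2022) gave this practice a Bayesian foundation. In his model, the Finite Dirichlet Process (FDP), individuals or whole clusters are sampled from a population with finitely many unknown values in unknown proportions.

His main result can be summarized as follows. For iid data with finite fourth mixed moments and non-collinear regressors, and for a prior with enough atoms and suitable moments, the Bayesian regression coefficients $\beta_n$ satisfy

$$\sqrt n\,(\beta_n-\hat\beta_n)\mid \mathbf z_n\ \xrightarrow{d}\ \mathcal N\Big(0,\ \lim_{n\to\infty} n\hat{\mathbb V}_n\Big) \tag{1}$$

along almost every data sequence. Here $\mathbf z_n$ is the data, $\hat\beta_n$ is the OLS estimate, and $\hat{\mathbb V}_n$ is the robust covariance estimator. In words, credible intervals agree with robust confidence intervals in large samples. Lewis deduces (1) from a version for fixed data sequences, and we prove both versions.

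The idea is to study the equations that define $\beta_n$ before solving them. The left side of (1) solves a random linear system $A_nu=S_n$. The pair $(S_n,A_n)$ is linear in a gamma random measure, so its characteristic function can be written down exactly, with the prior included. One Taylor expansion then gives both parts of the robust covariance. The linear term gives the outer matrices, and the quadratic term gives the middle one.

The ingredients are classical. The use of unnormalized gamma weights in regression follows Lancaster (2006) and Lewis. The transform of the gamma process can be found in Tsilevich, Vershik and Yor (2000) and Lijoi and Regazzini (2004). It is one side of the identity of Cifarelli and Regazzini (1990), which Hjort (2003) derives through finite symmetric Dirichlet weights. Expanding the logarithm of a characteristic function is the method of Lyapunov and Lévy.

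Our contribution is to apply this transform once, to the whole system of normal equations, with its two sides on different scales. This removes the separate limit theorems and remainder estimates of earlier proofs. The proof consists of Sections 2 and 3.2. Section 3.3 is a supplement on moments and is not needed for (1).

### 0.1 Notation and Aims

An observation is $z=(y,X)$, where $y$ is an $N$-vector and $X$ is an $N\times k$ matrix. The dimension $k$ is fixed. Under heteroskedasticity $N=1$. Under clustering, $z$ is an entire cluster, $N$ may vary, and $n$ counts clusters. The argument is the same in both cases. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\mathrm i=\sqrt{-1}$.

Given $\mathbf z_n=(z_1,\dots,z_n)$, define

$$H_n=\frac1n\sum_{j=1}^n X_j^\top X_j,\qquad s_j=X_j^\top(y_j-X_j\hat\beta_n),\qquad Q_n=\frac1n\sum_{j=1}^n s_js_j^\top .$$

We always take $n$ large enough that $H_n$ is invertible. The OLS estimate is characterized by $\sum_j s_j=0$, and the robust covariance estimator is given by $n\hat{\mathbb V}_n=H_n^{-1}Q_nH_n^{-1}$.

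We measure the size of an observation by $w(z)=|X|^2+|X^\top y|$, so that

$$|X^\top X|\le |X|^2\le w(z),\qquad |X^\top(y-Xb)|\le(1+|b|)\,w(z)\quad\text{for all }b\in\mathbb R^k. \tag{2}$$

By "finite fourth mixed moments" we mean only that $w^2$ is integrable. The symbols $\mathbb E$ and $\mathbb V$ refer to the posterior, with the data held fixed, and $\mathbb E^*$ refers to the true data-generating distribution.

We use three textbook limit theorems:

- **Lévy's continuity theorem.** If the characteristic functions of random vectors $W_n$ converge pointwise to that of $W$, then $W_n\xrightarrow{d}W$.
- **The continuous mapping theorem.** If $W_n\xrightarrow{d}W$ and the measurable map $h$ is almost surely continuous at $W$, then $h(W_n)\xrightarrow{d}h(W)$.
- **The strong law of large numbers.** Averages of iid integrable variables converge almost surely to their mean. We apply this only to the data.

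## 1 Review of current proofs

### 1.1 The Finite Dirichlet Process

Lewis (2022, Sections 2.7 and 3) proceeds in six steps.

1. He writes $\beta_n$ as a matrix-weighted combination of a bootstrap-like estimator, a prior guess, and a noise term.
2. He removes the last two by computing means and variances and checking them in three asymptotic regimes.
3. He splits the remaining gamma weights again, and controls the new remainder with two further assumptions.
4. He applies a multivariate central limit theorem for non-identically distributed summands to the weighted scores.
5. He proves a weak law for the weighted Gram matrix by another variance calculation.
6. He reassembles the pieces with Slutsky's lemma.

### 1.2 The Dirichlet Process and the Bayesian Bootstrap

For these limiting models, asymptotic normality goes back to Lo (1983, 1987). Præstgaard and Wellner (1993) treat general exchangeable weights. The shortest earlier argument we know is in Ray and van der Vaart (2021, equations (2.1)–(2.4)), for a scalar mean under a Dirichlet Process with iid data. They split off the prior using a beta variable, show that this part is negligible, apply a law of large numbers to the normalizing constant, verify Lindeberg's condition, and invoke the Lindeberg and Slutsky theorems.

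The Cramér–Wold device and the delta method then give (1) for that model. Lewis's theorem requires, in addition, the extension to finitely many atoms and to fixed data sequences.

### 1.3 Conclusion of review

Both arguments isolate a sum to which a general central limit theorem applies, and must then account for everything that was set aside. For gamma weights the exact transform makes this separation unnecessary.

## 2 The model: Finite Dirichlet Process

### 2.1 Sampling model and priors

Fix $\alpha>0$ and an atomless probability distribution $F$. In the FDP with $M$ atoms, observations are iid from

$$P=\sum_{l=1}^M\theta_l\,\delta_{\mathring z_l},\qquad \boldsymbol\theta\sim\mathrm{Dir}(\alpha/M,\dots,\alpha/M),\qquad \mathring z_l\overset{iid}{\sim}F,$$

with $\boldsymbol\theta$ independent of the atoms. By $M=\infty$ we mean the Dirichlet Process prior $\mathrm{DP}(\alpha F)$.

### 2.2 Posterior Distribution

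Suppose that $M$ is finite and the data take $m\le M$ distinct values. Condition first on the labels $l_1,\dots,l_n$ of the sampled atoms. Their likelihood $\prod_j\theta_{l_j}$ adds the observed counts to the Dirichlet parameters. The data then reveal the sampled atoms and nothing else.

After renumbering, $\mathring z_1,\dots,\mathring z_m$ are therefore the distinct observed values, and the other atoms remain iid from $F$. Writing $\mathring F=M^{-1}\sum_l\delta_{\mathring z_l}$, we have

$$P\mid \mathbf z_n,\mathring F\ \sim\ \mathrm{DP}(\nu),\qquad \nu=\sum_{j=1}^n\delta_{z_j}+\alpha\mathring F. \tag{3}$$

This is the standard version of the posterior (Pitman, 1996; Ishwaran and Zarepour, 2002), and the one that Lewis's theorem concerns. For $M=\infty$, the posterior is (3) with $\mathring F=F$ (Ferguson, 1973). We also allow $\alpha=0$ in (3), which gives the Bayesian Bootstrap (Rubin, 1981).

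Each atom of a finite population is either a data point or a draw from $F$. So for every $M$, including $M=\infty$, and every measurable $f\ge0$,

$$\mathbb E\int f\,d\mathring F\ \le\ \max_{j\le n}f(z_j)+\int f\,dF. \tag{4}$$

The value of $M$ plays no further role.

### 2.3 The gamma transform

A gamma process $G$ with shape $\nu$ is a random measure that assigns independent $\mathrm{Gamma}(\nu(B),1)$ masses to disjoint sets $B$. Dividing $G$ by its total mass gives a draw from $\mathrm{DP}(\nu)$ (Ferguson, 1973). For finite $M$, this is the usual construction of a Dirichlet vector.

A $\mathrm{Gamma}(a,1)$ variable has characteristic function $e^{aL(x)}$, where

$$L(x)=-\log(1-\mathrm ix)=\mathrm i\arctan x-\tfrac12\log(1+x^2).$$

From the last expression,

$$L(x)=\mathrm ix-\tfrac12x^2+O(|x|^3),\qquad \operatorname{Re}L\le0,\qquad |L(x)|\le 2+\log(1+|x|). \tag{5}$$

For fixed $\nu$, multiplying the characteristic functions of the independent masses gives

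$$\mathbb E\exp\Big(\mathrm i\int c\,dG\Big)=\exp\int L(c)\,d\nu \tag{6}$$

whenever $\nu$ has finite support or the real function $c$ takes finitely many values. This is all that the FDP requires.

For $M=\infty$ we need (6) for any $c$ with $\int\log(1+|c|)\,d\nu<\infty$. The same multiplication, followed by monotone convergence, gives

$$\mathbb E\exp\Big(-\tau\int|c|\,dG\Big)=\exp\Big(-\int\log(1+\tau|c|)\,d\nu\Big),\qquad \tau>0.$$

Letting $\tau\downarrow0$ shows that $\int|c|\,dG<\infty$ almost surely. Now take simple functions $c_r\to c$ with $|c_r|\le|c|$, and apply dominated convergence to both sides of (6).

### 2.4 Posterior Distribution of the Regression Functional

The Bayesian regression coefficients are $\beta_n=(\int X^\top X\,dP)^{-1}\int X^\top y\,dP$. Given $\mathring F$, let $G$ be a gamma process with the shape $\nu$ in (3). Its total mass cancels from $\beta_n$, so

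$$\sqrt n\,(\beta_n-\hat\beta_n)=A_n^{-1}S_n,\qquad A_n=\frac1n\int X^\top X\,dG,\qquad S_n=\frac1{\sqrt n}\int X^\top(y-X\hat\beta_n)\,dG. \tag{7}$$

The integrals are finite sums when $M<\infty$, and they exist for $M=\infty$ under Assumption 3 below. The matrix $A_n$ is almost surely invertible, because $H_n$ is invertible and $G$ gives positive mass to every data point.

## 3 Asymptotics

### 3.1 Asymptotic regimes

We hold $\alpha\ge0$ and $F$ fixed. The dataset $\mathbf z_n$ has $m_n$ distinct values and is analyzed with $M_n$ atoms, where $(M_n)$ is any sequence with

$$m_n\le M_n\le\infty.$$

This includes Lewis's Regime 1 (fixed $M$), Regime 2 ($M_n=bn$ with $b\ge1$), and Regime 3 ($M=\infty$). The datasets need not be nested.

### 3.2 A Bernstein–von Mises theorem

We use the following assumptions.

1. **Stable sample moments:** $H_n\to H$ and $Q_n\to Q$, with $H$ positive definite.
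2. **No dominant term:** $|\hat\beta_n|+\max_{j\le n}|X_j|+\max_{j\le n}|s_j|=o(\sqrt n)$.
3. **Logarithmic prior moment:** $\int\log(1+w)\,dF<\infty$.

**Theorem.** *Let the prior be as in Section 3.1 and satisfy Assumption 3.*

*(a) For every sequence of datasets satisfying Assumptions 1 and 2,*

$$\sqrt n\,(\beta_n-\hat\beta_n)\mid\mathbf z_n\ \xrightarrow{d}\ \mathcal N(0,H^{-1}QH^{-1}),\qquad\text{and}\qquad n\hat{\mathbb V}_n\to H^{-1}QH^{-1}.$$

*(b) Suppose that $z_1,z_2,\dots$ are iid, that $\mathbb E^*[w^2]<\infty$, and that $\mathbb E^*[X^\top X]$ is positive definite. Then Assumptions 1 and 2, and hence (1), hold almost surely.*

**Proof of (a).** The limit of $n\hat{\mathbb V}_n$ is immediate from Assumption 1. Fix a vector $t\in\mathbb R^k$ and a $k\times k$ matrix $T$. Then $t^\top S_n+\operatorname{tr}(TA_n)=\int c_n\,dG$, where

$$c_n(z)=\frac{t^\top X^\top(y-X\hat\beta_n)}{\sqrt n}+\frac{\operatorname{tr}(TX^\top X)}{n}.$$

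Applying (6) conditionally on $\mathring F$ gives the joint characteristic function of $(S_n,A_n)$:

$$\mathbb E\,e^{\mathrm i[t^\top S_n+\operatorname{tr}(TA_n)]}=\exp\Big(\sum_{j=1}^nL(c_n(z_j))\Big)\cdot\mathbb E\exp\Big(\alpha\int L(c_n)\,d\mathring F\Big). \tag{8}$$

Call the two terms of $c_n(z_j)$ respectively $a_j$ and $b_j$. Assumption 2 gives $r_n:=\max_j(|a_j|+|b_j|)\to0$, and by definition

$$\sum_j a_j=0,\qquad \sum_j a_j^2=t^\top Q_nt,\qquad \sum_j b_j=\operatorname{tr}(TH_n),\qquad \sum_j|b_j|\le|T|\operatorname{tr}H_n.$$

Since $|(a_j+b_j)^2-a_j^2|\le2r_n|b_j|$, the expansion in (5) reads

$$L(a_j+b_j)=\mathrm i(a_j+b_j)-\tfrac12a_j^2+O\big(r_n(a_j^2+|b_j|)\big),$$

uniformly in $j$. Summing over $j$ and using Assumption 1, we find that the first factor of (8) tends to $\exp\big(\mathrm i\operatorname{tr}(TH)-\tfrac12t^\top Qt\big)$.

For the second factor, recall that $|e^u-1|\le|u|$ when $\operatorname{Re}u\le0$. By (4), its distance from 1 is therefore at most

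$$\alpha\max_j|L(c_n(z_j))|+\alpha\int|L(c_n)|\,dF.$$

The maximum is $O(r_n)$. By (2) and Assumption 2, $|c_n|\le\eta_nw$ for constants $\eta_n\to0$. So the integral tends to zero by dominated convergence, with dominating function $2+\log(1+w)$.

Lévy's theorem now gives $(S_n,A_n)\xrightarrow{d}(S,H)$ with $S\sim\mathcal N(0,Q)$. The map $(s,A)\mapsto A^{-1}s$ is continuous wherever $A$ is invertible, so (7) converges in distribution to $H^{-1}S$. ∎

**Proof of (b).** The strong law applies to $w^2$, to the entries of $X^\top X$ and $X^\top y$, and to the pairwise products of those entries. Fix a data sequence along which all these averages converge to their means. Then

$$H_n\to H=\mathbb E^*[X^\top X],\qquad \hat\beta_n\to\beta^*=H^{-1}\mathbb E^*[X^\top y].$$

Each entry of $Q_n$ is a quadratic polynomial in $\hat\beta_n$ whose coefficients are built from these averages. Hence $Q_n\to\mathbb E^*[X^\top\epsilon\epsilon^\top X]$, where $\epsilon=y-X\beta^*$.

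Because the averages of $w(z_j)^2$ converge, $w(z_n)^2/n\to0$, and so $\max_{j\le n}w(z_j)=o(\sqrt n)$. Assumption 2 follows from (2). ∎

#### Discussion of the conditions

We check that Lewis's hypotheses for fixed data imply ours, so that part (a) contains his theorem in full.

His Assumptions 1 and 5 give our Assumption 1. His variance bounds for the prior terms use $\int w^2\,dF<\infty$, which gives our Assumption 3. The three parts of our Assumption 2 are obtained as follows.

- His data sequences satisfy $\hat\beta_n\to\beta^*$ (steps 1 and 2 of his Section 3).
- His Assumption 2 bounds the mean squares of the entries of $X_j^\top X_j$. Thus $\sum_j|X_j|^4=O(n)$, and $\max_j|X_j|=O(n^{1/4})$.
- His Assumption 6 makes the variance of each weighted score negligible relative to the total variance, which is of order $n$ by his Assumptions 4 and 5. Read uniformly in $j$, it gives $\max_j|s_j|=o(\sqrt n)$.

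For a single growing sample, the uniformity in the last item is automatic. Put $s_j^*=X_j^\top(y_j-X_j\beta^*)$. Then

$$\sum_{j\le n}|s_j-s_j^*|^2\le|\hat\beta_n-\beta^*|^2\sum_{j\le n}|X_j|^4=o(n),$$

so the averages of $|s_j^*|^2$ converge to $\operatorname{tr}Q$. As in the proof of (b), $\max_j|s_j^*|=o(\sqrt n)$, and the display transfers this bound to $s_j$.

For datasets that are not nested, the uniform reading is needed for the theorem to be true. Take $M=\infty$, all $X_j=1$, $y_n=\sqrt n$, and $y_j=0$ for $j<n$. Each fixed $s_j$ is negligible, but (8) shows that the limit is a centered exponential distribution.

Our proof does not use Lewis's Assumptions 3 and 4 on the distinct residuals, positive definiteness of $Q$, or full support of $F$. Our Assumption 3 cannot be weakened when $M=\infty$ and $\alpha>0$, since $\int w\,dP$ is then almost surely finite if and only if it holds (Feigin and Tweedie, 1989).

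### 3.3 Posterior mean and covariance

Steps 3 and 4 of Lewis's Section 3, marked there as unfinished, ask whether the posterior mean and covariance also match $\hat\beta_n$ and $\hat{\mathbb V}_n$. Taddy et al. (2016) obtain the robust covariance for a first-order approximation to the Bayesian Bootstrap coefficients. Cheng (2015) proves moment convergence in probability for weighted bootstrap M-estimators that satisfy certain maximal inequalities. The gamma transform answers the question for the exact FDP posterior, under Lewis's own prior moment condition.

**Proposition.** *Let the prior be as in Section 3.1, with $\int w^2\,dF<\infty$. Under Assumptions 1 and 2, the posterior mean and covariance exist for large $n$, and*

$$\sqrt n\,\big(\mathbb E[\beta_n]-\hat\beta_n\big)\to0,\qquad n\mathbb V(\beta_n)-n\hat{\mathbb V}_n\to0.$$

**Proof.** By the Theorem, it suffices to show that $|A_n^{-1}S_n|^2$ is uniformly integrable over large $n$.

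Write $G=G'+G''$ as an independent sum. Here $G'=\sum_jg_j\delta_{z_j}$ has iid standard exponential weights, and $G''$ is a gamma process with shape $\alpha\mathring F$ given $\mathring F$. Split $S_n$ and $A_n$ accordingly, and let $\lambda_n$ be the smallest eigenvalue of $A_n'$. Since $A_n''$ is positive semidefinite,

$$|A_n^{-1}S_n|\le\frac{|S_n'|+|S_n''|}{\lambda_n},\qquad \frac1{\lambda_n}\le\frac{(\operatorname{tr}A_n')^{k-1}}{\det A_n'}. \tag{9}$$

First, for fixed $t,T$ and large $n$,

$$\mathbb E\,e^{t^\top S_n'+\operatorname{tr}(TA_n')}=\prod_j(1-a_j-b_j)^{-1}\ \to\ e^{\operatorname{tr}(TH)+t^\top Qt/2},$$

by the same expansion as before. So each moment of $|S_n'|$ and of $\operatorname{tr}A_n'$ is eventually bounded.

Second, fix an integer $p\ge1$ and let $U$ range over $k\times2p$ matrices. The standard Gaussian integral for a determinant gives

$$\pi^{kp}\,\mathbb E(\det A_n')^{-p}=\int\mathbb E\,e^{-\operatorname{tr}(U^\top A_n'U)}\,dU=\int\prod_j(1+u_j)^{-1}\,dU,\qquad u_j=\frac{|X_jU|^2}{n}.$$

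Choose $\kappa>0$ so that $(kp+1)\kappa$ is less than the smallest eigenvalue of $H$. For large $n$ and all $U\ne0$, we have $u_j\le\kappa|U|^2$ and $\sum_ju_j\ge(kp+1)\kappa|U|^2$. Concavity gives

$$\log(1+u_j)\ge\frac{u_j}{\kappa|U|^2}\log(1+\kappa|U|^2).$$

The product is therefore at most $(1+\kappa|U|^2)^{-(kp+1)}$, which is integrable on $\mathbb R^{2kp}$. By (9) and Cauchy–Schwarz, each moment of $1/\lambda_n$ is eventually bounded.

Third, put $f(z)=|X^\top(y-X\hat\beta_n)|/\sqrt n$, so that $|S_n''|\le\int f\,dG''$. Given $\mathring F$, this integral has mean $\alpha\int f\,d\mathring F$ and variance $\alpha\int f^2\,d\mathring F$. By Jensen's inequality, (4) and (2),

$$\mathbb E|S_n''|^2\le\frac{\alpha+\alpha^2}{n}\Big(\max_j|s_j|^2+(1+|\hat\beta_n|)^2\int w^2\,dF\Big)\to0.$$

Thus $|S_n'|/\lambda_n$ is eventually bounded in $L^4$, and by independence $|S_n''|/\lambda_n\to0$ in $L^2$. With (9), this gives the required uniform integrability. ∎

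## 4 Discussion

Equation (8) shows why the posterior reproduces the robust covariance. Each observation enters the score at order $n^{-1/2}$ and the Gram matrix at order $n^{-1}$. The OLS normal equations cancel the first-order contribution of the scores, so their squares survive and give $Q$. The Gram matrix survives only at first order, and so has the constant limit $H$. The prior has total shape $\alpha$ however many atoms it is spread over, which is why the asymptotic regimes need no separate treatment.

The proof is short because it uses the specific form of the gamma distribution. It does not replace the theory for general bootstrap weights, or the results of Ray and van der Vaart (2021) that hold uniformly over classes of functions. Like Lewis's theorem, it concerns a fixed number of regressors and a growing number of sampling units, none of which dominates the sample.
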